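# Matrix Multipliers for Trust Region Problems with Several Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Moré characterized the global minimizers of a quadratic on a quadric by one multiplier and one semidefinite matrix. With two constraints that characterization fails. We show that it extends to any number $m$ of quadratic equations in $n$ variables if the multipliers are symmetric matrices of order $T$, and semidefiniteness is replaced by the requirement that a matrix of order $T(n+1)$ have fewer than $T$ negative eigenvalues. We assume that some Lagrangian is strictly convex. Every level below the minimum then has such a certificate, with no constraint qualification. The minimum itself has one if the minimizer is unique and satisfies the second order sufficient condition.

For normalized data our bounds on $T$ do not depend on $n$. They are $C_m\epsilon^{-O(m)}$ for a level with margin $\epsilon$, and $C_m\kappa^{O(m)}$ for a minimum with condition number $\kappa$. For $m\ge 8$ the first exponent is optimal up to a constant factor.

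## 1 Introduction

Trust region methods for constrained optimization lead to problems of the form

$$\min\{q(x): c_1(x)=\cdots=c_m(x)=0\}, \tag{1.1}$$

where $q,c_1,\dots,c_m$ are quadratic functions on $\mathbb R^n$, not necessarily convex. Inequalities can be put in this form with squared slack variables.

For $m=1$, Moré [15, Theorem 3.2] proved the following. If $c_1$ is not affine and takes both signs, then a feasible $x^*$ is a global minimizer exactly when some Lagrangian $q+\lambda c_1$ has zero gradient and a positive semidefinite Hessian at $x^*$. He named (1.1) as the motivation for that work. The theory for one constraint has since been completed; see Xia, Wang, and Sheu [22] and Wang, Sheu, and Nguyen [21].

For $m\ge2$ the semidefiniteness condition is sufficient but not necessary. With two constraints, Yuan [23] and Peng and Yuan [17] showed that, under regularity assumptions, the Hessian of the Lagrangian has at most one negative eigenvalue at a global minimizer. That condition is not sufficient. Ai and Zhang [3] gave a test for the absence of a duality gap, and Bomze and Overton [9] narrowed the gap between the necessary and the sufficient conditions. Moré's condition remains exact for special classes of problems; see, for example, [12, 20].

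For fixed $m$ the problem can be solved in polynomial time by algebraic methods [5, 6, 10], but these do not provide a Lagrangian certificate. Polynomial multipliers do provide one [13], and it is exact under standard nondegeneracy assumptions [16]. Degree bounds are given in [8] and, independently of the dimension for certain low rank problems, in [4]. The Gram matrix of such a certificate is indexed by monomials, so in the standard formulation its order is at least quadratic in $n$ once the degree exceeds two.

The purpose of this paper is to obtain, for every $m$, a characterization with constant multipliers and a matrix whose order is linear in $n$. The multipliers are symmetric $T\times T$ matrices, and the test counts negative eigenvalues. For $T=1$ it is Moré's condition. Our necessity results assume that

$$\nabla^2q+\sum_{l=1}^m\bar\lambda_l\nabla^2c_l \ \text{ is positive definite for some }\bar\lambda\in\mathbb R^m. \tag{1.2}$$

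For $m=1$ this is Moré's stability assumption. It holds whenever the constraints confine $x$ to an ellipsoid through a combination with positive definite Hessian, as in a trust region problem.

Section 2 defines the certificate and proves sufficiency. Section 3 contains the main construction. In Section 4 we show that, under (1.2), a feasible point is a global minimizer if and only if every lower level is certified. In Section 5 we certify the minimum itself, when the minimizer is unique and satisfies the second order sufficient condition. In both cases $T$ is bounded in terms of $m$ and the conditioning alone. Section 6 shows that the exponent in the bound of Section 4 must grow linearly with $m$.

## 2 Preliminaries

Put $z=(1,x)\in\mathbb R^{n+1}$, with coordinate vectors $e_0,\dots,e_n$, and write

$$q(x)=z^TQ_0z,\qquad c_l(x)=z^TQ_lz,\qquad E=e_0e_0^T,\qquad M_0=\operatorname{diag}(-1,I_n),$$

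where the $Q_l$ are symmetric. Norms are Euclidean or spectral. Constants $C_m$ and $C_k$ depend only on their subscripts and may change from line to line. The constant in $O(m)$ is absolute.

A *coupling* is a sum of products $S\otimes S'$ of skew-symmetric matrices of orders $T$ and $n+1$. The couplings are exactly the symmetric matrices whose quadratic form vanishes on every $v\otimes z$. A coupling is *supported on* a subspace $Y$ if the matrices $S'$ can be chosen with range in $Y$.

We say that the level $\gamma$ has a *certificate of order $T$* if there are symmetric $T\times T$ matrices $\Lambda_1,\dots,\Lambda_m$ and a coupling $W$ such that

$$H(\gamma)=I_T\otimes(Q_0-\gamma E)+\sum_{l=1}^m\Lambda_l\otimes Q_l+W \tag{2.1}$$

has fewer than $T$ negative eigenvalues. This notion is invariant under affine changes of variables and under positive scalings of $q-\gamma$ and the $c_l$.

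**Theorem 2.1** *If $\gamma$ has a certificate, then $q(x)\ge\gamma$ for every feasible $x$.*

**Proof.** There is a matrix $B$ with $T-1$ rows such that $H(\gamma)+B^TB\succeq0$. For any $x$ there is a unit vector $v\in\mathbb R^T$ with $B(v\otimes z)=0$. For every such $v$,

$$0\le (v\otimes z)^TH(\gamma)(v\otimes z)=q(x)-\gamma+\sum_l(v^T\Lambda_lv)\,c_l(x). \tag{2.2}$$

The sum vanishes if $x$ is feasible. ■

If $T=1$, then $W=0$. For feasible $x^*$, the condition $H(q(x^*))\succeq0$ then says that the Lagrangian is convex and stationary at $x^*$, which is Moré's condition.

Larger orders certify more. Consider

$$q=2\xi_1^2+2\xi_1,\qquad c_1=\xi_1^2+\xi_2^2-1,\qquad c_2=\xi_1\xi_2 .$$

The minimum is $0$. Every Lagrangian has average $-\frac12$ over the two points $(-\frac12,\pm\frac{\sqrt3}2)$, so no level above $-\frac12$ has a certificate of order one. However,

$$q\,(v_1^2+v_2^2)-c_1(v_1^2-v_2^2)-4c_2v_1v_2=\big((1+\xi_1)v_1-\xi_2v_2\big)^2+4\xi_1^2v_2^2-\big((1-\xi_1)v_2-\xi_2v_1\big)^2 .$$

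Only one square is subtracted, so the level $0$ has a certificate of order two.

We shall construct certificates by separation.

**Lemma 2.2** *Let $\mathcal C$ be a convex cone of symmetric matrices and $\mathcal S$ a subspace. Suppose that $Z=0$ is the only positive semidefinite matrix with range in $\mathcal S$ such that $\operatorname{tr}(HZ)\le0$ for all $H\in\mathcal C$. Then some $H\in\mathcal C$ is positive definite on $\mathcal S$.*

**Proof.** Otherwise the restrictions to $\mathcal S$ of the members of $\mathcal C$ miss the open cone of positive definite forms. A separating functional is then a nonzero $Z$ with the stated properties. ■

Given $Z\succeq0$ on $\mathbb R^T\otimes\mathbb R^{n+1}$, and any square matrix $M$ of order $n+1$, we write

$$[a,u]=Z^{1/2}(u\otimes a),\qquad M\{u,u'\}=\sum_{i,j}M_{ij}\,\langle[e_i,u],[e_j,u']\rangle .$$

For symmetric $M$ we have $M\{u,u\}=\operatorname{tr}((uu^T\otimes M)Z)$, which is nonnegative if $M\succeq0$. Orthogonality of $Z$ to the coupling $(uu'^T-u'u^T)\otimes(ab^T-ba^T)$ means that

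$$\langle[a,u],[b,u']\rangle=\langle[b,u],[a,u']\rangle. \tag{2.3}$$

## 3 Systems of Quadratic Inequalities

Both necessity results rest on the following theorem. Recall that $M_0=\operatorname{diag}(-1,I_n)$.

**Theorem 3.1** *Let $k\ge1$ and $0<\epsilon\le1$. Let $M_1,\dots,M_k$ be symmetric matrices of norm at most one such that*

$$\max_{0\le i\le k}z^TM_iz\ge\epsilon\|z\|^2,\qquad z\in\mathbb R^{n+1}. \tag{3.1}$$

*Then for some $T\le C_k\epsilon^{-1000k}$ there are*

- *a subspace $Y\ni e_0$ of dimension at most $T$,*
- *a subspace $\mathcal R\subset\mathbb R^T\otimes Y$ of dimension less than $T$,*
- *positive semidefinite matrices $\Gamma_0,\dots,\Gamma_k$ of order $T$, and a coupling $W$ supported on $Y$,*

*such that $\sum_i\Gamma_i\otimes M_i+W$ is positive definite on $\mathcal R^\perp$.*

The proof needs two lemmas. Since (3.1) persists when $\epsilon$ is decreased, we assume that $\epsilon$ is below a suitable constant depending on $k$. Set

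$$K=60k,\qquad L=\lceil\epsilon^{-10k-1}\rceil,\qquad\delta=\sqrt\epsilon/20 .$$

For $\lambda$ in the standard simplex of $\mathbb R^{k+1}$, let $M(\lambda)=\sum_i\lambda_iM_i$. Distances in the simplex are measured in the $\ell_1$ norm. Fix a regular triangulation with mesh at most $\epsilon^5$ and at most $C_k\epsilon^{-5k}$ cells. The words *cell* and *vertex* refer to this triangulation.

The first lemma produces vectors in the low part of the spectrum of $M(\lambda)$ that depend on $z$ through fewer than $K$ linear forms.

**Lemma 3.2** *There are symmetric matrices $A(\lambda)$ of rank less than $K$ and norm at most one, and vectors $g_1(\lambda),\dots,g_L(\lambda)$ of norm at most $\delta$, with the following properties.*

*(a) $A$ and the $g_\nu$ are Lipschitz with constant $C_k/\epsilon$.*

*(b) $y^TM(\lambda)y\le\frac\epsilon2\|y\|^2$ for every $y$ of the form $A(\lambda)z+g_\nu(\lambda)$.*

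*(c) At each vertex $\lambda$, either $\|g_\nu(\lambda)-g_{\nu'}(\lambda)\|\ge\epsilon$ for all $\nu\ne\nu'$, or $M(\lambda)\succeq\frac\epsilon8I-2A(\lambda)^2$.*

**Proof.** Choose smooth monotone functions $\phi,\psi,\alpha:\mathbb R\to[0,1]$, each a fixed function of $t/\epsilon$, as follows.

- $\phi(t)=1$ for $t\le\epsilon/8$, and $\phi(t)=0$ for $t\ge\epsilon/4$.
- $\psi(t)=1$ for $t\le2\epsilon/5$, and $\psi(t)=0$ for $t\ge\epsilon/2$.
- $\alpha(t)=0$ for $t\le\epsilon/4$, and $\alpha(t)=1$ for $t\ge\epsilon/3$.

The standard estimate $\|\phi(M)-\phi(M')\|\le\|\widehat{\phi'}\|_{1}\|M-M'\|$ shows that $\phi$, and likewise $\psi$, is Lipschitz on symmetric matrices with constant $O(1/\epsilon)$, in every dimension.

Let $\mu(\lambda)$ be the $K$th smallest eigenvalue of $M(\lambda)$, and put

$$A(\lambda)=\alpha(\mu(\lambda))\,\phi(M(\lambda)).$$

If the first factor is nonzero, then fewer than $K$ eigenvalues are at most $\epsilon/4$. This gives the rank bound. If $\mu(\lambda)>\epsilon/3$, then $A(\lambda)=\phi(M(\lambda))$, and the second alternative in (c) holds eigenvalue by eigenvalue. When $n+1<K$ we take $A=\phi(M)$ and $g_\nu=0$, and there is nothing more to prove.

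Otherwise take a second regular triangulation, with mesh a small constant multiple of $\epsilon$. Let $\rho_a$ be the piecewise linear hat function at its point $a$. We choose the mesh so that $\rho_a(\lambda)>0$ implies

$$|\mu(\lambda)-\mu(a)|\le\epsilon/15,\qquad\|\psi(M(\lambda))-\psi(M(a))\|\le\tfrac12 .$$

Let the columns of $U_a$ be orthonormal eigenvectors for the $K$ smallest eigenvalues of $M(a)$. With $\xi_{\nu a}$ independent and uniform in the ball of radius $\delta$ in $\mathbb R^K$, define

$$g_\nu(\lambda)=\psi(M(\lambda))\sum_a\rho_a(\lambda)U_a\xi_{\nu a}.$$

Property (a) is clear. Property (b) holds because $y$ lies in the span of the eigenvectors of $M(\lambda)$ with eigenvalues at most $\epsilon/2$.

Now let $\lambda$ be a vertex with $\mu(\lambda)\le\epsilon/3$, and choose $a$ with $\rho_a(\lambda)\ge1/(k+1)$. Then $\psi(M(a))U_a=U_a$, and hence $\|\psi(M(\lambda))U_a\xi\|\ge\|\xi\|/2$ for all $\xi$. Fix all the random vectors except $\xi_{\nu a}$. The values of $\xi_{\nu a}$ for which $\|g_\nu(\lambda)-g_{\nu'}(\lambda)\|<\epsilon$ form a set of diameter at most $4(k+1)\epsilon$. Its probability is at most

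$$(4(k+1)\epsilon/\delta)^K=C_k\epsilon^{30k}.$$

There are at most $C_k\epsilon^{-25k-2}$ triples $(\lambda,\nu,\nu')$. Hence (c) holds with positive probability. ■

We next describe how $\mathcal R$ is built. A *program* is a list of *nodes*, identified with the coordinate vectors $f_1,\dots,f_T$ of $\mathbb R^T$. The node $f_1$ is the root. Every other node $f_t$ *records* a pair $(a_t,u_t)$, where $a_t\in\mathbb R^{n+1}$ and $u_t$ is a linear combination of earlier nodes.

Let $Y$ be spanned by $e_0$ and the $a_t$. Let $\mathcal R$ be spanned by the $T-1$ vectors $f_t\otimes e_0-u_t\otimes a_t$. By Lemma 2.2, it suffices to find a program of the stated length for which $Z=0$ is the only positive semidefinite solution of

$$[e_0,f_t]=[a_t,u_t]\ \ (t\ge2),\qquad M_i\{u,u\}\le0\ \ (\text{all }i,u),\qquad\text{(2.3) for all }a,b\in Y. \tag{3.2}$$

Let $Z$ satisfy (3.2). Call $\bar u=[e_0,u]$ the *value* of $u$, and let $\mathcal V$ be the space of values. The inequality for $M_0$ reads

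$$\sum_{j\ge1}\|[e_j,u]\|^2\le\|\bar u\|^2. \tag{3.3}$$

For $a\in Y$ we can therefore define an operator $\hat a$ on $\mathcal V$ by letting $\hat a\bar u$ be the orthogonal projection of $[a,u]$ onto $\mathcal V$. It is linear in $a$, and $\|\hat a\|\le\sqrt2\|a\|$. It is symmetric, by (2.3) with $b=e_0$.

If $(a,u)$ is recorded, then $[a,u]$ lies in $\mathcal V$ and equals $\hat a\bar u$. If $(a,u)$ and $(b,u)$ are both recorded, then for all $u'$

$$\langle\hat a\hat b\bar u,\bar u'\rangle=\langle[b,u],[a,u']\rangle=\langle[a,u],[b,u']\rangle=\langle\hat b\hat a\bar u,\bar u'\rangle. \tag{3.4}$$

Thus $\hat a$ and $\hat b$ commute on $\bar u$.

Let $Y_1$ be a subspace with orthonormal basis $b_1,\dots,b_p$. To *saturate $u$ on $Y_1$ to degree $D$* is to append nodes that record $(b_j,u_\beta)$ for all $j$ and all multi-indices with $|\beta|\le D$. Here $u_0=u$. For $\beta\ne0$, $u_\beta$ is the node that records $(b_j,u_{\beta'})$, where $j$ is the first index with $\beta_j>0$ and $\beta'$ is obtained by lowering $\beta_j$ by one. Saturation adds at most $p(D+1)^p$ nodes.

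**Lemma 3.3** *Let $u$ be saturated on $Y_1$ to degree $D$. Let $\hat h$ be a polynomial expression of degree at most $D$ in the operators $\hat a$, $a\in Y_1$. Let $h(z)$ be the ordinary polynomial obtained by replacing each $\hat a$ by $a^Tz$. Then $\hat h\bar u$ depends only on $h$, and it is the value of a combination of nodes that does not depend on $Z$. Moreover,*

$$\|\hat h\bar u\|\le(2D+2)^p\,\|\bar u\|\max\{|h(z)|:\|z\|\le2\sqrt p\}.$$

**Proof.** We show by induction on the length that a product of the $\hat b_j$ applied to $\bar u$ equals $\bar u_\beta$, where $\beta$ counts the factors. By the induction hypothesis, all factors except the leftmost can be permuted. The two leftmost factors act on some $\bar u_{\beta''}$, so they can be exchanged by (3.4). These moves generate all permutations. This proves the first two assertions.

For the estimate, expand $h$ in products of Chebyshev polynomials of the variables $b_j^Tz/2$. There are at most $(D+1)^p$ terms. Each coefficient is at most $2^p$ times the maximum of $|h|$. Each Chebyshev polynomial of the symmetric contraction $\hat b_j/2$ is a contraction. ■

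**Proof of Theorem 3.1.** Put $\sigma=\epsilon^3/100$ and $D=\lceil\epsilon^{-7}\rceil$. By *the ball* we mean $\{z:\|z\|\le2\sqrt{2K}\}$.

A quantity is *negligible* if it is at most $C_k\exp(-1/(C_k\epsilon))$. A polynomial is negligible if its maximum modulus on the ball is. We write $\approx$ for equality up to a negligible error. Multiplication by a power of $1/\epsilon$ whose exponent depends only on $k$, such as the factor in Lemma 3.3, preserves negligibility.

*The labels.* For a vertex $\lambda$ and an index $\nu$, put $y=A(\lambda)z+g_\nu(\lambda)$ and

$$G_i^{\nu,\lambda}(z)=y^T\big(M_i-\tfrac\epsilon2I\big)y,\qquad S^\lambda(z)=\|A(\lambda)z\|^2 .$$

Let $\lambda'$ be a vertex in a common cell with $\lambda$. By Lemma 3.2 and (3.1), on the ball we have

$$\sum_i\lambda_iG_i^{\nu,\lambda}\le0,\qquad\max_iG_i^{\nu,\lambda}\ge\tfrac\epsilon2\|y\|^2,\qquad|G_i^{\nu,\lambda}-G_i^{\nu,\lambda'}|\le C_k\epsilon^4\le\sigma. \tag{3.5}$$

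Let $Y_\lambda$ be the range of $A(\lambda)$, and take an orthonormal basis of it consisting of eigenvectors of $A(\lambda)$. Writing the quadratics in this basis, with symmetric coefficients, gives symmetric operators $\hat G_i^{\nu,\lambda}$ and $\hat S^\lambda$. A constant $C=C_k$ bounds the norms of these operators and the values of the quadratics on the ball.

Let $\eta_s$ be the Bernstein polynomial of degree $D$, on $[-C,C]$, of the indicator function of $(-\infty,s+\sigma/2]$. Its values on $[-C,C]$ lie in $[0,1]$. By Hoeffding's inequality, $\eta_s\approx1$ on $[-C,s]$ and $\eta_s\approx0$ on $[s+\sigma,C]$.

Let $i_1<\dots<i_r$ be the indices of the positive coordinates of $\lambda$. Omitting the superscripts $\nu,\lambda$, define

$$p_{i_j}=\eta_0(G_{i_j})\prod_{j'<j}\big(1-\eta_0(G_{i_{j'}})\big)\quad(j<r),\qquad p_{i_r}=\prod_{j'<r}\big(1-\eta_0(G_{i_{j'}})\big),$$

and $p_i=0$ for all other $i$. The same formulas, with later factors placed on the left, define contractions $\hat p_i$ whose sum is the identity. On the ball,

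$$G_i(z)\ge\sigma\quad\Longrightarrow\quad p_i(z)\approx0. \tag{3.6}$$

This is clear for $i\ne i_r$. If $G_{i_r}\ge\sigma$, then the first inequality in (3.5) gives $G_{i_j}<0$ for some $j<r$, and the corresponding factor of $p_{i_r}$ is negligible.

*The program.* Let $\omega$ be the value of the root. A *word* is a vector

$$\hat p^{\,\nu,\lambda^j}_{i_j}\cdots\hat p^{\,\nu,\lambda^1}_{i_1}\,\omega,\qquad0\le j\le k+1,$$

where $\lambda^1,\dots,\lambda^j$ are distinct vertices of one cell and the labels $i_1,\dots,i_j$ are arbitrary.

For each cell and each $\nu$, go through the words in order of increasing length. Saturate each one on $Y_\lambda+Y_{\lambda'}$, for all vertices $\lambda,\lambda'$ of the cell, to degree $4(k+2)D$. By Lemma 3.3, each word is the value of a known combination of nodes by the time it is reached, so the program is well defined. Its length satisfies

$$T\le C_k\,\epsilon^{-5k}L\,D^{2K}\le C_k\epsilon^{-1000k}.$$

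Lemma 3.3 also shows that adjacent factors of a word can be exchanged. Hence the order of the factors is immaterial.

If $\omega=0$, then all values vanish, and $Z=0$ by (3.3). We therefore assume that $\|\omega\|=1$ and derive a contradiction. Every word then has norm at most one.

*A signed count.* Fix $\nu$. For an oriented simplex $\tau=(\lambda^0,\dots,\lambda^j)$ of the triangulation, let

$$\Delta(\tau)=\det\big(\hat p_i^{\,\nu,\lambda^s}\big)_{0\le i,s\le j}\;\omega .$$

Each term of the determinant is a word, so the usual rules for row operations apply. Let $F_j$ be the face of the simplex on which only the coordinates $0,\dots,j$ can be positive.

If $\tau\subset F_j$, the entries in each column sum to the identity. Adding the other rows to the last row and expanding along it gives $\Delta(\tau)=(-1)^j\Delta(\partial\tau)$. Now sum over the coherently oriented $j$-simplices of $F_j$. The interior facets cancel. On the boundary face where $\lambda_i=0$, with $i<j$, row $i$ vanishes. The sum for $F_j$ is therefore, up to sign, the sum for $F_{j-1}$. The sum for $F_0$ is $\omega$. Hence, for each $\nu$,

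$$\omega=\sum\pm w_\nu. \tag{3.7}$$

The sum runs over all cells and all bijections between the vertices of the cell and the labels $0,\dots,k$, and $w_\nu$ is the corresponding word. There are at most $C_k\epsilon^{-5k}$ terms.

*The estimate for one term.* Fix a cell, a bijection, and one vertex $\lambda$ of the cell. We claim that, for any choice of signs,

$$\Big\|\frac1L\sum_{\nu=1}^L\pm w_\nu\Big\|\le\frac2{\sqrt L}. \tag{3.8}$$

Let $\lambda'$ be the vertex with label $i$. The polynomial $\big(1-\eta_{2\sigma}(G_i^{\nu,\lambda})\big)\,p_i^{\nu,\lambda'}$ is negligible. Indeed, its second factor is negligible where $G_i^{\nu,\lambda'}\ge\sigma$, by (3.6), and its first factor is negligible elsewhere, by (3.5).

Move the factor with label $i$ to the left of $w_\nu$, and apply Lemma 3.3 to the remaining word. This gives $\eta_{2\sigma}(\hat G_i^{\nu,\lambda})w_\nu\approx w_\nu$. These operators are contractions, so

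$$\hat h_\nu w_\nu\approx w_\nu,\qquad\text{where}\quad h_\nu=\prod_{i=0}^k\eta_{2\sigma}(G_i^{\nu,\lambda}).$$

On the ball, $h_\nu(z)\approx0$ unless all $G_i^{\nu,\lambda}(z)<3\sigma$. By (3.5), it follows that $h_\nu(z)\approx0$ unless

$$\|A(\lambda)z+g_\nu(\lambda)\|<\epsilon/4. \tag{3.9}$$

Suppose that the first alternative of Lemma 3.2(c) holds at $\lambda$. Then (3.9) cannot hold for two different indices, so $h_\nu h_{\nu'}$ is negligible for $\nu\ne\nu'$. By Lemma 3.3,

$$\langle w_\nu,w_{\nu'}\rangle\approx\langle w_\nu,\hat h_\nu^{\,T}\hat h_{\nu'}w_{\nu'}\rangle\approx0 .$$

Since the $w_\nu$ have norm at most one, (3.8) follows.

Suppose instead that $M(\lambda)\succeq\frac\epsilon8I-2A(\lambda)^2$. Write $w_\nu=\bar u$. Since $u$ is saturated, $A(\lambda)^2\{u,u\}=\langle\hat S^\lambda w_\nu,w_\nu\rangle$. Since $M(\lambda)\{u,u\}\le0$ and $I\{u,u\}\ge\|w_\nu\|^2$, we obtain

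$$\langle\hat S^\lambda w_\nu,w_\nu\rangle\ge\tfrac\epsilon{16}\|w_\nu\|^2 .$$

On the other hand, (3.9) implies $S^\lambda(z)\le4\delta^2$. Thus $\big(1-\eta_{4\delta^2}(S^\lambda)\big)h_\nu$ is negligible, and Lemma 3.3 gives $w_\nu\approx\eta_{4\delta^2}(\hat S^\lambda)w_\nu$. By the spectral theorem, up to a negligible error,

$$\langle\hat S^\lambda w_\nu,w_\nu\rangle\le(4\delta^2+\sigma)\|w_\nu\|^2\le\tfrac\epsilon{80}\|w_\nu\|^2 .$$

The two bounds force $w_\nu\approx0$, so (3.8) holds in this case too.

Finally, average (3.7) over $\nu$ and apply (3.8). This gives

$$1\le C_k\epsilon^{-5k}L^{-1/2}\le C_k\sqrt\epsilon,$$

which is false for small $\epsilon$. ■

## 4 Approximate Global Minimizers

To state a bound on $T$ we must fix the scaling. Problem (1.1) is *normalized at the level $\gamma$* if $Q_0-\gamma E$ and $Q_1,\dots,Q_m$ have norm at most one and

$$\beta_0(Q_0-\gamma E)+\sum_l\beta_lQ_l\succeq M_0 \tag{4.1}$$

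for some $\beta_0\ge0$ and real $\beta_1,\dots,\beta_m$. Condition (4.1) confines the feasible points with $q(x)\le\gamma$ to the unit ball. Under (1.2), the function $q-\gamma+\sum_l\bar\lambda_lc_l$ is strictly convex, so normalization can always be achieved by scaling $x$ and the functions.

The level has *margin* $\epsilon\in(0,1]$ if

$$\max\{q(x)-\gamma,\,|c_1(x)|,\dots,|c_m(x)|\}\ge\epsilon\qquad\text{whenever }\|x\|\le2 .$$

**Theorem 4.1** *Let (1.1) be normalized at a level $\gamma$ with margin $\epsilon$. Then $\gamma$ has a certificate of order $T\le C_m\epsilon^{-O(m)}$. Its coupling is supported on a subspace of dimension at most $T$.*

**Proof.** Consider the matrices $M_0$, $Q_0-\gamma E$, and $\pm Q_l$. For $z=(1,x)$ with $\|x\|\le2$, one of their forms is at least $\epsilon\ge\frac\epsilon5\|z\|^2$. If $\|x\|\ge2$, or if the first coordinate of $z$ is zero, then $z^TM_0z\ge\frac35\|z\|^2$. So Theorem 3.1 applies with $k=2m+1$.

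In the resulting matrix, replace $M_0$ by the left side of (4.1). This can only increase the matrix. We obtain

$$\Lambda_0\otimes(Q_0-\gamma E)+\sum_l\Lambda_l\otimes Q_l+W,\qquad\Lambda_0\succeq0,$$

which is positive definite on a subspace of codimension less than $T$. This remains true when a small multiple of $I$ is added to $\Lambda_0$. The congruence by $\Lambda_0^{-1/2}\otimes I$ then gives the form (2.1). ■

**Theorem 4.2** *Assume (1.2). A feasible point $x^*$ is a global minimizer of (1.1) if and only if every level $\gamma<q(x^*)$ has a certificate.*

**Proof.** Sufficiency follows from Theorem 2.1. Conversely, let $x^*$ be a global minimizer, and normalize at a level $\gamma<q(x^*)$. The margin is positive by compactness, so Theorem 4.1 applies. ■

No constraint qualification is involved. The same proofs handle a constraint $c_l\le0$ without a slack variable. We omit $-Q_l$, require $\bar\lambda_l\ge0$ and $\beta_l\ge0$, and use $c_l$ in place of $|c_l|$ in the margin. The multiplier $\Lambda_l$ is then positive semidefinite. In particular, the results cover minimization over an intersection of ellipsoids.

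## 5 Global Minimizers

A certificate for the minimum itself requires some regularity. If $x^*$ is feasible and $\gamma=q(x^*)$ is certified, then equality holds in (2.2) at $x^*$. Hence $H(\gamma)(v\otimes z^*)=0$. Multiplying on the left by $v^T\otimes I$ shows that $x^*$ is a Kuhn-Tucker point with multipliers $v^T\Lambda_lv$.

Translate a feasible point $x^*$ to the origin. Given $\lambda^*\in\mathbb R^m$, let

$$f=q-q(0)+\sum_l\lambda_l^*c_l,$$

and let $F$ be the matrix of $f$. We say that $x^*$ has *condition number* $\kappa\ge1$ if, for some $\lambda^*$, the problem with objective $f$ is normalized at the level $0$ and

$$f(x)+\kappa\sum_lc_l(x)^2\ge\kappa^{-1}\|x\|^2\qquad\text{whenever }\|x\|\le2. \tag{5.1}$$

This is a quantitative form of the exactness of the augmented Lagrangian [18].

**Theorem 5.1** *If $x^*$ has condition number $\kappa$, then the level $q(x^*)$ has a certificate of order at most $C_m\kappa^{O(m)}$. Its coupling is supported on a subspace whose dimension is at most that order.*

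**Proof.** Let $d_l=(0,\nabla c_l(0))$. Expanding (5.1) at the origin shows that the first row and column of $F$ vanish and that

$$F+\kappa\sum_ld_ld_l^T\succeq\kappa^{-1}\operatorname{diag}(0,I_n). \tag{5.2}$$

*A certificate that $x$ is small.* Put $r=1/(2\kappa\sqrt m)$ and $M'=\operatorname{diag}(r^2,-I_n)$.

If $\|x\|\le r/2$, then $z^TM'z\ge3r^2/4$. If $r/2\le\|x\|\le2$, then (5.1) gives

$$\max\{f,|c_1|,\dots,|c_m|\}\ge r^2/(8m\kappa^2).$$

Hence the matrices $M_0$, $M'$, $F$, and $\pm Q_l$ satisfy (3.1) with $\epsilon=\kappa^{-4}/C_m$. Apply Theorem 3.1. Eliminate $M_0$ and normalize the multiplier of $M'$ as in the proof of Theorem 4.1. We obtain $T\le C_m\kappa^{O(m)}$ and a matrix

$$I_T\otimes M'+\Gamma\otimes F+\sum_l\Lambda_l\otimes Q_l+W,\qquad\Gamma\succeq0, \tag{5.3}$$

that is positive definite on $\mathcal R^\perp$. Here $W$ is supported on $Y$. The space $\mathcal R$ is spanned by $T-1$ vectors $\sum_jb_{sj}\otimes a_j$, where $b_{sj}\in\mathbb R^T$ and $a_0=e_0,a_1,\dots$ is an orthonormal basis of $Y$.

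*The enlarged space.* Let $\mathcal U$ be the direct sum of $m+1$ copies of $\mathbb R^T$ and a space with basis $w_{ls}$, where $1\le l\le m$ and $1\le s<T$. Its dimension is $T'=(m+1)T+m(T-1)$. Write $u^l$ for the vector $u\in\mathbb R^T$ placed in copy $l$, for $0\le l\le m$. Let $\mathcal R'$ be spanned by

$$\sum_jb_{sj}^0\otimes a_j,\qquad u^l\otimes e_0-u^0\otimes d_l,\qquad w_{ls}\otimes e_0-\sum_jb^l_{sj}\otimes a_j\qquad(l\ge1). \tag{5.4}$$

Then $\dim\mathcal R'\le T'-1$.

Let $\mathcal U_0$ be spanned by the copies $l\ge1$, the $w_{ls}$, and the $b^0_{s0}$. Put

$$\mathcal G=\mathcal U_0\otimes e_0+\mathcal U\otimes e_0^\perp .$$

This space contains $\mathcal R'$. Let $Y'$ be spanned by $Y$ and the $d_l$, so that $\dim Y'\le T'$. Let $\mathcal C$ be the cone of matrices

$$\Lambda_0'\otimes F+\sum_l\Lambda_l'\otimes Q_l+W'$$

whose range lies in $\mathcal G$, with $\Lambda_0'\succeq0$ and $W'$ supported on $Y'$.

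We shall find a member of $\mathcal C$ that is positive definite on $\mathcal G\cap\mathcal R'^\perp$. This suffices. Since $I\otimes F\in\mathcal C$, we may take $\Lambda_0'$ positive definite. The matrix vanishes on $\mathcal G^\perp$, so it is positive semidefinite on $\mathcal R'^\perp$ and has fewer than $T'$ negative eigenvalues. The congruence by $\Lambda_0'^{-1/2}\otimes I$ and the definition of $f$ then give the form (2.1).

*Separation.* Let $Z\succeq0$ have range in $\mathcal G\cap\mathcal R'^\perp$ and satisfy $\operatorname{tr}(HZ)\le0$ for all $H\in\mathcal C$. By Lemma 2.2 we must show that $Z=0$.

The matrix $Z^{1/2}$ annihilates the vectors (5.4). We have $F\{u,u\}\le0$ for all $u\in\mathcal U$. Identity (2.3) holds for $a,b\in Y'$ whenever the four tensors involved lie in $\mathcal G$.

Write $Q_l=\frac12(d_le_0^T+e_0d_l^T)+\bar Q_l$. The first row and column of $\bar Q_l$ vanish, and $\|\bar Q_l\|\le1$. For $u\in\mathcal U$ and $u'\in\mathcal U_0$, the symmetric part of $uu'^T\otimes(d_le_0^T+\bar Q_l)$ belongs to $\mathcal C$, and so does its negative. Hence

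$$\langle[d_l,u],[e_0,u']\rangle+\bar Q_l\{u,u'\}=0. \tag{5.5}$$

For $w=w_{ls}$, the relations (5.4) and two applications of (2.3) give

$$\begin{aligned}\|[e_0,w]\|^2&=\sum_j\langle[a_j,b^l_{sj}],[e_0,w]\rangle=\sum_j\langle[e_0,b^l_{sj}],[a_j,w]\rangle\\&=\sum_j\langle[d_l,b^0_{sj}],[a_j,w]\rangle=\sum_j\langle[a_j,b^0_{sj}],[d_l,w]\rangle=0 .\end{aligned}$$

Therefore $\sum_j[a_j,b^l_{sj}]=0$. In other words, for $l\ge1$ the diagonal block of $Z$ belonging to copy $l$ has range in $\mathcal R^\perp$.

With $f_t$ the coordinate vectors of $\mathbb R^T$, define

$$N_l^2=\sum_t\sum_{j\ge1}\|[e_j,f_t^l]\|^2\quad(l\ge0),\qquad\theta_l^2=\sum_t\|[e_0,f_t^l]\|^2=\sum_t\|[d_l,f_t^0]\|^2\quad(l\ge1).$$

For $l\ge1$, the inner product of block $l$ with (5.3) is nonnegative. The terms of (5.3) after the first, placed in copy $l$, form a member of $\mathcal C$, so their contribution is nonpositive. Hence $N_l\le r\theta_l$.

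Summing (5.5) over the pairs $(f_t^0,f_t^l)$ gives $\theta_l^2\le N_0N_l$. Thus $\theta_l\le rN_0$. Now (5.2) and $F\{f_t^0,f_t^0\}\le0$ yield

$$\kappa^{-1}N_0^2\le\kappa\sum_l\theta_l^2\le\kappa mr^2N_0^2=\tfrac14\kappa^{-1}N_0^2 .$$

It follows that $N_0$, and then every $\theta_l$ and $N_l$, is zero.

The first relation in (5.4) now gives $[e_0,b^0_{s0}]=0$. For $w=w_{ls}$, condition (4.1) for the objective $f$ gives $M_0\{w,w\}\le0$, so $[e_j,w]=0$ for all $j$. Thus $Z^{1/2}$ vanishes on $\mathcal G$, and $Z=0$. ■

The *second order sufficient condition* holds at $x^*$ if some Lagrangian is stationary at $x^*$ and its Hessian is positive definite on the subspace orthogonal to the vectors $\nabla c_l(x^*)$. We can now state the extension of Moré's characterization.

**Theorem 5.2** *Assume (1.2). Assume also that (1.1) has exactly one global minimizer and that the second order sufficient condition holds there. Then a feasible point $x^*$ is the global minimizer if and only if there are symmetric matrices $\Lambda_1,\dots,\Lambda_m$ of some order $T$, and a coupling $W$, such that*

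$$I_T\otimes\big(Q_0-q(x^*)E\big)+\sum_{l=1}^m\Lambda_l\otimes Q_l+W$$

*has fewer than $T$ negative eigenvalues. After translation and scaling, the minimizer has a finite condition number $\kappa$, and we can take $T\le C_m\kappa^{O(m)}$, whatever the value of $n$.*

**Proof.** Sufficiency follows from Theorem 2.1. For necessity, move the minimizer to the origin, take $\lambda^*$ from the second order condition, and normalize.

For large $\kappa_1$, the quadratic form $f(x)+\kappa_1\sum_l(\nabla c_l(0)^Tx)^2$ is positive definite. Hence (5.1) holds in a fixed neighborhood of the origin for all large $\kappa$. On the rest of the ball $\|x\|\le2$, the function $f$ is positive wherever all the $c_l$ vanish. By compactness, (5.1) holds there too when $\kappa$ is large. Now apply Theorem 5.1. ■

Given (1.2), the other two assumptions hold for almost all choices of the constant terms of the $c_l$ and the linear term of $q$ for which the problem is feasible. Indeed, by Sard's theorem the feasible set is then a manifold on which the critical points of $q$ are nondegenerate. Moreover, the optimal value is a finite concave function of the linear term, and the minimizer is unique wherever this function is differentiable.

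For fixed $m$ and $\kappa$, the matrix in Theorem 5.2 has order $O(n)$. Because the coupling is supported on a subspace of bounded dimension, the certificate is specified by $O(n)$ numbers.

## 6 Lower Bounds

The bound in Theorem 4.1 cannot be replaced by a function of $m$ alone, and its exponent has the right order of growth.

**Theorem 6.1** *Let $m\ge8$. For all sufficiently small $\epsilon$ there is a feasible problem (1.1) that satisfies (1.2) and is normalized at a level $\gamma$ with margin $\epsilon$, such that every certificate for $\gamma$ has order*

$$T\ge\epsilon^{-(m-7)/4}/C_m .$$

**Proof.** Let $d=m-5$. For small $h$, choose unit vectors $\theta_1,\dots,\theta_J\in\mathbb R^{d+1}$ at mutual distances at least $h$, with $J\ge h^{-d}/C_m$. In the variables $w\in\mathbb C^J$, $t\in\mathbb R^{d+1}$, and $s\in\mathbb R$, minimize $s^2$ subject to

$$\|w\|^2=1,\qquad\sum_jw_j^2=0,\qquad t=\sum_j|w_j|^2\theta_j,\qquad\|t\|^2+s^2=1 .$$

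These are $m$ real equations. They have a solution with $w=(1,i,0,\dots,0)/\sqrt2$. The first and last equations add up to the equation of a sphere. Hence (1.2) holds, and scaling by absolute constants normalizes the problem.

Suppose that all residuals are at most $\tau$, where $\tau$ is small, and put $p_j=|w_j|^2/\|w\|^2$. The second equation gives $p_j\le\frac12+C_m\tau$. Therefore

$$s^2\ge1-\Big\|\sum_jp_j\theta_j\Big\|^2-C_m\tau=\tfrac12\sum_{j,j'}p_jp_{j'}\|\theta_j-\theta_{j'}\|^2-C_m\tau\ge\tfrac14h^2-C_m\tau .$$

So the level $\gamma=h^2/8$ has margin at least $h^2/C_m$, and we can take $h=C_m\sqrt\epsilon$.

Take a certificate of order $T$ for $\gamma$, and let $B$ be as in the proof of Theorem 2.1. The matrix of the map $v\mapsto B(v\otimes z)$ has fewer than $T^2$ entries, each a linear form in $z$. Let $V\subset\mathbb C^J$ consist of those $w$ for which all these forms vanish in both directions $w$ and $iw$. This is a complex subspace of codimension less than $T^2$.

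Some diagonal entry $P_{jj}$ of the orthogonal projector onto $V$ exceeds $1-T^2/J$. We may assume that $T^2<J/2$, since otherwise the bound is immediate. Normalizing column $j$ of the projector gives a unit vector $w\in V$ with $|w_j|^2=P_{jj}$. Define $t$ and $s$ by the last two equations. Then

$$\|t\|\ge t^T\theta_j\ge1-2T^2/J,\qquad\text{and so}\qquad s^2\le4T^2/J .$$

The points $(w,t,s)$ and $(iw,t,s)$ give the same map $v\mapsto B(v\otimes z)$. Hence (2.2) holds at both with the same $v$. All constraint functions vanish at both points, except for $\sum_jw_j^2$, which changes sign. Averaging the two inequalities gives $s^2\ge\gamma$. Thus

$$T^2\ge Jh^2/32\ge h^{2-d}/C_m,$$

which is the stated bound. ■

## 7 Concluding Remarks

Several ideas in the proofs come from earlier work. Agrachev [1] related the solvability of a quadratic system to the topology of the negative eigenspaces of its linear combinations; see also Agrachev and Lerario [2] and Blekherman and Dunbar [7]. Identity (3.7) is the oriented form of Sperner's lemma, with operators in place of labels. The passage from a semidefinite matrix to operators is the GNS construction, as used by Helton [11]. Deriving commutative identities from noncommutative expressions and commutator relations is familiar in proof complexity [14]. Couplings are the null forms that appear in Terpstra's work on biquadratic forms [19]. To our knowledge, the eigenvalue criterion (2.1) and the dimension-free bounds on its order are new.

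For $m=1$, Moré's theorem says more than Theorem 5.2. It gives $T=1$ under his constraint qualification, without (1.2), uniqueness, or a second order assumption. For $m\ge2$, we do not know whether the minimum is always certified when the last two assumptions are replaced by linear independence of the constraint gradients. Theorem 4.2 covers such problems, but only through levels below the minimum.

Our constants are far too large for computation, although the example in Section 2 shows that order two can already close a duality gap. The lower bound concerns Theorem 4.1 and says nothing for $m\le7$. Determining the smallest order needed for two constraints is a natural next question.
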